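# A Short Convergence Proof for a Safeguarded SSLE Algorithm for Optimization Problems with Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Jian proposed a sequential systems of linear equations (SSLE) algorithm for optimization problems with linear complementarity constraints, and stated that it converges globally, strongly and superlinearly. We show by an example that these statements are false as printed, because a descent inequality can fail. We then give a short proof of the superlinear convergence theorem for the unchanged algorithm, under the original hypotheses and one more: the predicted change of the merit function is eventually nonpositive near the solution. We also add a safeguard that acts only when the descent inequality fails. For the safeguarded algorithm we prove all three statements under their original hypotheses alone.

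**Key words:** complementarity constraints, counterexample, global convergence, sequential systems of linear equations, superlinear convergence

## 1. Introduction

Complementarity constraints arise when a decision must respect an equilibrium, as in many models of economics and engineering [11]. We consider the problem

$$
\min f(x,y)\quad\text{s.t.}\quad Ax\le b,\qquad w=Nx+My+q,\qquad 0\le w\perp y\ge0, \tag{1.1}
$$

where $f:\mathbb R^{n+m}\to\mathbb R$ is continuously differentiable, $A\in\mathbb R^{p\times n}$, $N\in\mathbb R^{m\times n}$ and $M\in\mathbb R^{m\times m}$.

The usual constraint qualifications fail when complementarity is written as $y^{\mathrm T}w=0$, so this condition is often smoothed. Fukushima, Luo and Pang [6] obtained a globally convergent sequential quadratic programming (SQP) method in this way. Li and Jian [9], building on Gao, He and Wu [7], replaced the quadratic subproblem by three linear systems with a common matrix. We call their method Algorithm A. Later smoothing methods, with different iterations, appear in [5, 10].

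The main result of [9], Theorem 5.7, asserts that Algorithm A converges superlinearly under assumptions (A1)–(A6), recalled below, if the smoothing parameter is of smaller order than the search direction. **This theorem is false as printed.** In Section 6 all its hypotheses hold, yet the iterates oscillate between neighbourhoods of two points. The cause is a term omitted from the descent inequality (3.19) of [9]. Some correction is therefore necessary, and we prove two.

* For Algorithm A itself, the theorem holds if the predicted change $\psi_k$ of the merit function is nonpositive at all late iterates near the solution. This is weaker than the property $\psi_k<0$ asserted in [9, Lemma 3.3(ii)].
* Algorithm A′ drops an inactive constraint from the working set whenever a descent test fails. It coincides with Algorithm A on every run that satisfies (3.19) of [9]. For Algorithm A′ we prove global convergence under (A1)–(A3), strong convergence under (A1)–(A5), and the superlinear convergence theorem under exactly its original hypotheses.

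In [9] the rate is reached by way of global convergence, isolation of the limit, strong convergence and a projected Hessian system, with several steps quoted from other work. Here one estimate of the Karush–Kuhn–Tucker (KKT) residual at the corrected point yields the unit step and a contraction. The contraction gives convergence and its rate together. Global convergence comes from a single decreasing quantity. We use no lemma of [9], and quote only the KKT theorem and elementary calculus.

The tools are classical. Deriving a rate from the residual at the new iterate goes back to Dennis and Moré [4]; for SQP see Bonnans [2] and, recently, Nurkanović [14]. For second-order corrections and their analysis through the Lagrangian, see [12, 3]. Shrinking a working set until descent is obtained is an old device of feasible direction methods [15]. The trapping arguments follow [1, 13], and the estimate (2.2) is familiar from smoothing methods [8]. Our contribution is the counterexample, the repair and the short route through these tools. We know of no earlier correction or other proof of the theorem.

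Sections 2 and 3 give the notation and the algorithms. Section 4 treats global and strong convergence, and Section 5 the rate. Section 6 contains the counterexample and Section 7 some closing remarks.

## 2. Preliminaries

All iterates satisfy $w=Nx+My+q$. We therefore work with $s=(x,y)$, and regard $w$ and $z=(x,y,w)$ as affine functions of $s$. A step $d$ in $s$ is the step $Td$ in $z$, where $T$ is a fixed injective matrix. Thus convergence and superlinear convergence mean the same for $s$ and for $z$.

Let $a_j$ be the rows of $A$, and put

$$
g_j(s)=a_jx-b_j,\qquad \varphi(s)=\max\{0,g_1(s),\dots,g_p(s)\},\qquad I(s)=\{j:g_j(s)=\varphi(s)\}.
$$

The following assumption is made throughout.

**(A1)** (i) All principal minors of $M$ are nonnegative. (ii) For every $s$, the rows $a_j$, $j\in I(s)$, are linearly independent.

Fix $\nu\in(-2,2)$ and, for $\mu\ge0$, define

$$
\phi(a,b,\mu)=a+b-\sqrt{a^2+\nu ab+b^2+(2-\nu)\mu}. \tag{2.1}
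$$

Then $\phi(a,b,0)=0$ if and only if $0\le a\perp b\ge0$. Since $t\mapsto\sqrt{Q+t^2}$ is 1-Lipschitz for $Q\ge0$,

$$
|\phi(a,b,\mu)-\phi(a,b,\mu')|\le2\,|\sqrt\mu-\sqrt{\mu'}|. \tag{2.2}
$$

Let $\Phi(s,\mu)=(\phi(y_i,w_i,\mu))_{i=1}^m$. For $J\subseteq\{1,\dots,p\}$ put

$$
h_J(s,\mu)=\begin{pmatrix}(g_j(s))_{j\in J}\\ \Phi(s,\mu)\end{pmatrix},\qquad G_J(s,\mu)=\frac{\partial h_J}{\partial s}(s,\mu).
$$

Multipliers for $h_J$ are written $\pi=(\lambda,v)$, and $A_J$ is the matrix with rows $a_j$, $j\in J$.

We call $s$ *regular* if $(y_i,w_i)\ne(0,0)$ for all $i$ and every principal minor of $M$ with indices in $\{i:w_i=0\}$ is nonzero.

**LEMMA 2.1.** *Let $A_J$ have full row rank. Suppose that $\mu>0$, or that $\mu=0$ and $s$ is regular. Then $\Phi$ is smooth near $(s,\mu)$, and $G=G_J(s,\mu)$ has full row rank. Moreover,*

$$
K=\begin{pmatrix}H&G^{\mathrm T}\\G&0\end{pmatrix}
$$

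*is nonsingular for every symmetric $H$ that is positive definite on $\ker G$.*

*Proof.* The radicand in (2.1) equals $(a+\nu b/2)^2+(1-\nu^2/4)b^2+(2-\nu)\mu$. It is positive at the points in question, which gives smoothness. The same expression shows that $\phi_a\ge0$, with equality only if $\mu=b=0<a$. In that case $\phi_b=1-\nu/2>0$. The symmetric statement holds for $\phi_b$.

Let $\gamma_i$ and $\gamma_i'$ be the values of $\phi_a$ and $\phi_b$ at $(y_i,w_i,\mu)$. Multilinearity in the rows gives

$$
\det\frac{\partial\Phi}{\partial y}=\det\big(\operatorname{diag}\gamma+(\operatorname{diag}\gamma')M\big)=\sum_{S\subseteq\{1,\dots,m\}}\det M_{SS}\prod_{i\in S}\gamma_i'\prod_{i\notin S}\gamma_i ,
$$

with empty determinants equal to 1. All terms are nonnegative, and the term with $S=\{i:\gamma_i=0\}$ is positive. As the $g_j$ do not depend on $y$, the matrix $G$ has full row rank.

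Finally, if $K(u,\pi)=0$, then $Gu=0$ and $u^{\mathrm T}Hu=0$. Hence $u=0$, and then $\pi=0$. □

A feasible point $s$ is *stationary* if $\nabla f(s)^{\mathrm T}u\ge0$ for all $u$ in the tangent cone of the feasible set at $s$. At a regular feasible point the active constraint gradients are linearly independent, by Lemma 2.1. By the KKT theorem, a regular point $s$ is therefore stationary if and only if, for some $\pi=(\lambda,v)$,

$$
\nabla f(s)+G_{I(s)}(s,0)^{\mathrm T}\pi=0,\qquad h_{I(s)}(s,0)=0,\qquad\lambda\ge0. \tag{2.3}
$$

## 3. Algorithm

The merit function is

$$
\theta(s,\alpha,\mu)=f(s)+\alpha V(s,\mu),\qquad V(s,\mu)=\varphi(s)+\|\Phi(s,\mu)\|_1 .
$$

Algorithm A of [9] consists of Steps 0–5 below without Step 4′. Algorithm A′ includes Step 4′.

**ALGORITHMS A AND A′**

**Step 0** (*Initialization*). Choose $s^0$, numbers $\beta,\sigma\in(0,1)$ and $\alpha_{-1},\delta,\varepsilon_{-1},\hat\varepsilon>0$, and a sequence $\mu_k$ decreasing strictly to $0$. Set $k=0$. At each iteration a symmetric matrix $B_k$ is supplied such that $H_k=T^{\mathrm T}B_kT$ is positive definite.

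**Step 1** (*Working set*). Starting from $\varepsilon=\varepsilon_{k-1}$, halve $\varepsilon$ until the set $J=\{j:\varphi(s^k)-g_j(s^k)\le\varepsilon\}$ satisfies $\det(A_JA_J^{\mathrm T})\ge\varepsilon$. Put $\varepsilon_k=\varepsilon$.

**Step 2** (*Smoothing parameter*). If $\Phi(s^k,\mu_k)=0$ and $\mu_k\ge\hat\varepsilon$, replace $\mu_k$ by a number in $(\mu_{k+1},\mu_k)$.

**Step 3** (*Directions*). Let $h=h_J(s^k,\mu_k)$, and form $K$ from $H=H_k$ and $G=G_J(s^k,\mu_k)$. Solve

$$
K\binom{d_0}{\pi_0}=-\binom{\nabla f(s^k)}{h}. \tag{3.1}
$$

Stop if $d_0=0$ and $\lambda_0\ge0$. Otherwise let $\eta$ have entries $\min\{0,\lambda_{0,j}\}^3$, $j\in J$, followed by $m$ zeros, and solve

$$
K\binom{d}{\pi}=-\binom{\nabla f(s^k)}{h-\eta}, \tag{3.2}
$$

$$
K\binom{\hat d}{\hat\pi}=-\binom{\nabla f(s^k)}{h+h_J(s^k+d,\mu_k)}. \tag{3.3}
$$

If $\|T(\hat d-d)\|>\|Td\|$, reset $\hat d=d$.

**Step 4** (*Penalty parameter*). Let $\xi$ be the largest $\ell_1$-norm of $\lambda_0,\lambda,2\lambda_0-\lambda,v_0,v,2v_0-v$. Put $\alpha=\alpha_{k-1}$ if $\alpha_{k-1}\ge\xi+\delta$, and $\alpha=\max\{\xi+\delta,\alpha_{k-1}+2\delta\}$ otherwise. Define

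$$
\psi=\nabla f(s^k)^{\mathrm T}d-\alpha V(s^k,\mu_k)+\tfrac12d_0^{\mathrm T}Hd_0,\qquad
\Delta=\tfrac12d_0^{\mathrm T}Hd_0+\sum_{j\in J}\min\{0,\lambda_{0,j}\}^4 .
$$

**Step 4′** (*Safeguard*). If $\psi>-\Delta/2$, *reject* $J$: delete from it an index with the least value of $g_j(s^k)$, and return to Step 3.

**Step 5** (*Curve search*). Denote the current quantities by $J_k,d^k,\pi^k,\alpha_k,\psi_k$, and so on. Let $\tau_k$ be the first $\tau\in\{1,\beta,\beta^2,\dots\}$ for which $s^k(\tau)=s^k+\tau d^k+\tau^2(\hat d^k-d^k)$ satisfies

$$
\theta(s^k(\tau),\alpha_k,\mu_k)\le\theta(s^k,\alpha_k,\mu_k)+\sigma\tau\psi_k. \tag{3.4}
$$

Put $s^{k+1}=s^k(\tau_k)$, increase $k$ by one, and go to Step 1.

In [9] it is also required that $B_k$ be block diagonal and that $\mu_{k+1}/\mu_k^\gamma$ tend to a limit in $(0,1)$ for some $\gamma\in(1,2)$. Our proofs need neither restriction. Note that $\Delta>0$ unless the algorithm stops.

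**LEMMA 3.1.** *With $V$ and $g_j$ evaluated at the current iterate,*

$$
\psi=-\Delta+(2\pi_0-\pi)^{\mathrm T}h-\alpha V\ \le\ -\Delta+\sum_{j\in J,\ g_j<0}(2\lambda_{0,j}-\lambda_j)g_j. \tag{3.5}
$$

*Proof.* By (3.1) and (3.2), $Gd_0=-h$, $Gd=\eta-h$ and $H(d-d_0)=G^{\mathrm T}(\pi_0-\pi)$. Hence

$$
\nabla f^{\mathrm T}d=-d_0^{\mathrm T}Hd-\pi_0^{\mathrm T}(\eta-h)=-d_0^{\mathrm T}Hd_0+(2\pi_0-\pi)^{\mathrm T}h-\pi_0^{\mathrm T}\eta .
$$

This is the equality. Since $\alpha\ge\xi$, the terms of $(2\pi_0-\pi)^{\mathrm T}h$ that come from $\Phi$ and from the nonnegative $g_j$ total at most $\alpha V$. □

Inequality (3.19) of [9] is (3.5) without the last sum. That sum can be positive.

**LEMMA 3.2.** *Let $\Phi$ be smooth near $(\bar s,\bar\mu)$. Consider a sequence of iterations, possibly with repetitions, along which $(s^k,\mu_k)\to(\bar s,\bar\mu)$, $J_k\supseteq I(\bar s)$, and $d^k,\alpha_k$ are bounded. If $\tau\to0^+$ along this sequence, then*

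$$
\theta(s^k(\tau),\alpha_k,\mu_k)\le\theta(s^k,\alpha_k,\mu_k)+\tau\psi_k+o(\tau).
$$

*Proof.* The reset rule gives $s^k(\tau)=s^k+\tau d^k+O(\tau^2)$. By (3.2) and $\eta\le0$,

$$
\Phi(s^k(\tau),\mu_k)=(1-\tau)\Phi(s^k,\mu_k)+o(\tau),\qquad g_j(s^k(\tau))\le(1-\tau)\varphi(s^k)+o(\tau)\quad(j\in J_k).
$$

Near $\bar s$, the function $\varphi$ is the maximum of $0$ and the $g_j$ with $j\in I(\bar s)$. So $V(s^k(\tau),\mu_k)\le(1-\tau)V(s^k,\mu_k)+o(\tau)$. Multiply by $\alpha_k$ and add the first-order expansion of $f$. □

**PROPOSITION 3.3.** *Under (A1), Algorithm A′ is well defined.*

*Proof.* Step 1 ends because $J=I(s^k)$ for small $\varepsilon$. Lemma 2.1 applies to the resulting set and to its subsets. By (3.5), a rejected set contains an index with $g_j(s^k)<0$. So Step 4′ acts at most $p$ times and never deletes an index of $I(s^k)$. Finally $\psi_k<0$, and Lemma 3.2 with $k$ fixed shows that (3.4) holds for small $\tau$. □

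## 4. Global Convergence and Strong Convergence

From now on the algorithm under discussion is supposed to generate an infinite sequence. The next two assumptions are those of [9].

**(A2)** The eigenvalues of all $H_k$ lie in a fixed interval $[c_1,c_2]$ with $c_1>0$.

**(A3)** The sequence $\{s^k\}$ is bounded, and its accumulation points are regular.

**LEMMA 4.1.** *Under (A1)–(A3), the following hold for both algorithms.*

(i) *The matrices $K^{-1}$ and the vectors $d_0,\pi_0,d,\pi$ are bounded, uniformly in $k$ and in the sets $J$ for which $A_J$ has full row rank. Also, $\alpha_k$ is eventually constant.*

(ii) *Let $s^k\to\bar s$ along a subsequence. For large $k$ in it, either $J_k\supseteq I(\bar s)$, or the set $I(\bar s)$ was rejected at iteration $k$.*

*Proof.* (i) Any infinite sequence of pairs $(k,J)$ with $k\to\infty$ has a subsequence on which $J$ is fixed and $s^k,H_k$ converge. There $K$ has a nonsingular limit, by Lemma 2.1. This bounds $K^{-1}$, hence the solutions of (3.1) and (3.2), and hence $\xi$. The parameter $\alpha_k$ changes only when $\alpha_{k-1}<\xi+\delta$, and then grows by at least $2\delta$. So it changes finitely often.

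(ii) Suppose that Step 1 halves $\varepsilon$ infinitely often. Then one set $J$ fails the determinant test for values of $\varepsilon$ tending to $0$, so $\det(A_JA_J^{\mathrm T})=0$. But $J\subseteq I(s)$ for any accumulation point $s$ of the corresponding iterates, contrary to (A1).

Thus $\inf_k\varepsilon_k>0$, and for large $k$ in the subsequence the set from Step 1 contains $I(\bar s)$. For large $k$ we also have $g_j(s^k)<g_i(s^k)$ whenever $j\notin I(\bar s)$ and $i\in I(\bar s)$. So Step 4′ can delete an index of $I(\bar s)$ only after rejecting $I(\bar s)$ itself. □

**THEOREM 4.2.** *Under (A1)–(A3), every accumulation point of Algorithm A′ is stationary for (1.1).*

*Proof.* Let $\alpha$ be the final value of $\alpha_k$, and put

$$
E_k=\theta(s^k,\alpha,\mu_k)+2m\alpha\sqrt{\mu_k}.
$$

By (2.2) and (3.4), $E_{k+1}\le E_k+\sigma\tau_k\psi_k$ for large $k$. Since $E_k$ is bounded below and $\psi_k<0$, we get $\tau_k\psi_k\to0$.

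Let $s^k\to\bar s$ along a subsequence. We claim that, on a further subsequence, $\Delta\to0$ for some fixed working set $J\supseteq I(\bar s)$. By Lemma 4.1(ii) there are two cases.

*Case 1: $J_k=J\supseteq I(\bar s)$.* If $\psi_k\le-\kappa<0$ infinitely often, then $\tau_k\to0$ for those $k$. Lemma 3.2 then shows that $\tau_k/\beta$ eventually satisfies (3.4), contrary to the choice of $\tau_k$. Hence $\psi_k\to0$, and $\Delta_k\le-2\psi_k\to0$.

*Case 2: $J=I(\bar s)$ is rejected.* Then $\Delta/2$ is less than the last sum in (3.5). That sum tends to $0$, because $g_j(s^k)\to\varphi(\bar s)\ge0$ for $j\in J$.

In both cases $d_0\to0$, and a subsequence of $\pi_0$ tends to some $\bar\pi$ with $\bar\lambda\ge0$. In the limit, (3.1) becomes $\nabla f(\bar s)+G_J(\bar s,0)^{\mathrm T}\bar\pi=0$ and $h_J(\bar s,0)=0$. As $J\supseteq I(\bar s)$, this forces $\varphi(\bar s)=0$ and $J=I(\bar s)$. So (2.3) holds. □

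We now add the second-order assumptions of [9].

**(A4)** The function $f$ is twice continuously differentiable.

**(A5)** There is a stationary accumulation point $s^*$, with multiplier $\pi^*$ in (2.3), such that $\lambda_j^*>0$ for all $j\in I^*:=I(s^*)$ and $\nabla^2f(s^*)$ is positive definite on $\Omega$.

Here $\Omega$ is the space of directions along which the $g_j$, $j\in I^*$, and the vanishing member of each pair $(y_i^*,w_i^*)$ remain zero. By the proof of Lemma 2.1, $\nabla_s\Phi_i(s^*,0)$ is a positive multiple of the gradient of that member. Hence $\Omega=\ker G_{I^*}(s^*,0)$. Stationarity is needed in order to state (A5); for Algorithm A′ it is automatic by Theorem 4.2.

**LEMMA 4.3.** *Under (A1)–(A5), there is a constant $C$ such that, for $(s,\pi,\mu)$ near $(s^*,\pi^*,0)$,*

$$
\|s-s^*\|\le C\big(\|\nabla f(s)+G_{I^*}(s,\mu)^{\mathrm T}\pi\|+\|h_{I^*}(s,\mu)\|+|\mu|\big). \tag{4.1}
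$$

*Proof.* Let $W$ be the Hessian of $f+\pi^{*\mathrm T}h_{I^*}(\cdot,0)$ at $s^*$. For $u\in\Omega$ we have $h_{I^*}(s^*+tu,0)=0$ for small $|t|$. So $u^{\mathrm T}Wu=u^{\mathrm T}\nabla^2f(s^*)u$, which is positive if $u\neq0$.

By Lemma 2.1 with $H=W$, the $C^1$ map $(s,\pi,\mu)\mapsto(\nabla f+G_{I^*}^{\mathrm T}\pi,\,h_{I^*},\,\mu)$ has a nonsingular Jacobian at its zero $(s^*,\pi^*,0)$. This gives (4.1). □

The following condition always holds for Algorithm A′. For Algorithm A it is our one additional hypothesis.

**(D)** There is a neighbourhood of $s^*$ such that $\psi_k\le0$ whenever $k$ is large and $s^k$ lies in it.

**LEMMA 4.4.** *Assume (A1)–(A5) and (D), for either algorithm. Along any subsequence with $s^k\to s^*$, we have $d^k\to0$ and $\pi^k\to\pi^*$. For large $k$ in it,*

$$
J_k=I^*,\qquad\eta^k=0,\qquad(d^k,\pi^k)=(d_0^k,\pi_0^k),\qquad\psi_k\le-\Delta_k\le-\tfrac12c_1\|d^k\|^2 .
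$$

*Proof.* First consider what Steps 3 and 4 give for $J=I^*$. By (3.1) and (2.3),

$$
K\binom{d_0}{\pi_0-\pi^*}=-\binom{\nabla f(s^k)+G^{\mathrm T}\pi^*}{h}\to0 .
$$

So $d_0\to0$ and $\pi_0\to\pi^*$. Eventually $\lambda_0>0$, whence $\eta=0$, $(d,\pi)=(d_0,\pi_0)$ and, by (3.5), $\psi\le-\Delta$. It remains only to show that $J_k=I^*$.

We have just seen that $I^*$ is not rejected, so $J_k\supseteq I^*$ by Lemma 4.1(ii). The vectors $d^k$ are bounded and $h_{I^*}(s^k,\mu_k)\to0$. Hence (2.3) and (3.2) give

$$
\nabla f(s^k)^{\mathrm T}d^k=-\pi^{*\mathrm T}G_{I^*}(s^k,\mu_k)d^k+o(1)=-\sum_{j\in I^*}\lambda_j^*\eta_j^k+o(1)\ge o(1).
$$

Since $\alpha_kV(s^k,\mu_k)\to0$, condition (D) yields $0\ge\psi_k\ge\frac12c_1\|d_0^k\|^2+o(1)$. Thus $d_0^k\to0$. By (3.1), $h_{J_k}(s^k,\mu_k)\to0$, so eventually $J_k\subseteq I^*$. □

**THEOREM 4.5.** *Under (A1)–(A5), the whole sequence generated by Algorithm A′ converges to $s^*$.*

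*Proof.* An accumulation point $\bar s$ close to $s^*$ is stationary, with $I(\bar s)\subseteq I^*$. Extend its multiplier by zeros to $I^*$. Since $G_{I^*}(s^*,0)$ has full row rank, this multiplier is close to $\pi^*$. Its $\lambda$-part is therefore positive, so $I(\bar s)=I^*$, and (4.1) gives $\bar s=s^*$.

Choose a closed ball $U$ centred at $s^*$ that contains no other accumulation point. The iterates in $U$ tend to $s^*$. Along them $\|s^{k+1}-s^k\|=O(\|d^k\|)\to0$, by the reset rule and Lemma 4.4. So for large $k$, $s^k\in U$ implies $s^{k+1}\in U$. The sequence thus stays in $U$ and converges to $s^*$. □

## 5. Superlinear Convergence

Let $\mathcal H_k$ be the Hessian at $z^k$ of $f(x,y)+\sum_iv_i^k\phi(y_i,w_i,\mu_k)$, with $x,y,w$ as independent variables. The last assumption of [9] is the following.

**(A6)** $\|(\mathcal H_k-B_k)Td^k\|=o(\|Td^k\|)$.

Put $L_k(s)=f(s)+(\pi^k)^{\mathrm T}h_{J_k}(s,\mu_k)$. The first block of (3.2), and (A6) multiplied by $T^{\mathrm T}$, read

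$$
\nabla L_k(s^k)=-H_kd^k,\qquad\nabla^2L_k(s^k)d^k=H_kd^k+o(\|d^k\|). \tag{5.1}
$$

**LEMMA 5.1.** *Assume (A1)–(A6) and (D), for either algorithm. Along any subsequence with $s^k\to s^*$, eventually $\tau_k=1$, and*

$$
\|s^{k+1}-s^*\|=o(\|s^{k+1}-s^k\|)+O(\mu_k). \tag{5.2}
$$

*Proof.* We use Lemma 4.4 throughout and omit the index $k$. Write $h(\cdot)=h_{I^*}(\cdot,\mu_k)$, $\theta(\cdot)=\theta(\cdot,\alpha_k,\mu_k)$ and $\hat s=s+\hat d$. The Taylor remainders below are uniform in $k$, because $\pi^k$ is bounded, $f$ is $C^2$, and $\Phi$ is smooth near $(s^*,0)$.

Since $h(s)+Gd=0$, we have $h(s+d)=O(\|d\|^2)$. Subtracting (3.2) from (3.3) gives $\hat d-d=O(\|d\|^2)$, so there is no reset. It also gives $G(\hat d-d)=-h(s+d)$. Expanding $h$ about $s+d$, where its Jacobian is $G+O(\|d\|)$, and expanding $\nabla L$ and $L$ about $s$ by means of (5.1), we obtain

$$
h(\hat s)=O(\|d\|^3),\qquad\nabla L(\hat s)=o(\|d\|),\qquad L(\hat s)=L(s)-\Delta+o(\|d\|^2). \tag{5.3}
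$$

Here $\Delta=\frac12d^{\mathrm T}Hd$.

The constraints outside $I^*$ hold at $\hat s$, so $\theta(\hat s)=L(\hat s)+O(\|d\|^3)$. The equality in (3.5), with $\pi_0=\pi$, says that $L(s)-\Delta=\theta(s)+\psi$. Therefore

$$
\theta(\hat s)=\theta(s)+\psi+o(\|d\|^2).
$$

As $\psi\le-\frac12c_1\|d\|^2$ and $\sigma<1$, the test (3.4) eventually holds for $\tau=1$. Thus $s^{k+1}=\hat s$.

Now apply (4.1) at $(\hat s,\pi^k,\mu_k)$. By (5.3), $\|\hat s-s^*\|=o(\|d\|)+O(\mu_k)$. This is (5.2), because $\|\hat d\|/\|d\|\to1$. □

**THEOREM 5.2.** *Let $\{z^k\}$ be generated by Algorithm A′, or by Algorithm A subject to (D). Suppose that (A1)–(A6) hold and that $\mu_k=o(\|Td^k\|)$. Then $z^k$ converges to the stationary point $z^*$ determined by $s^*$, $\tau_k=1$ for large $k$, and*

$$
\|z^{k+1}-z^*\|=o(\|z^k-z^*\|).
$$

*Proof.* Put $e_k=\|s^k-s^*\|$. Along any subsequence with $e_k\to0$, Lemma 5.1 and its proof give

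$$
\mu_k=o(\|s^{k+1}-s^k\|),\qquad e_{k+1}=o(\|s^{k+1}-s^k\|)=o(e_{k+1}+e_k).
$$

Hence $e_{k+1}=o(e_k)$ along that subsequence.

It follows that there are $r>0$ and $k_0$ such that $e_{k+1}\le e_k/2$ whenever $k\ge k_0$ and $e_k\le r$. Otherwise the exceptions would contain a subsequence with $e_k\to0$.

Since $s^*$ is an accumulation point, some $k\ge k_0$ has $e_k\le r$. By induction, $e_k\to0$. The first paragraph and Lemma 5.1 now apply to the whole sequence. □

**REMARK 5.3.** For Algorithm A′, Theorem 4.5 and Lemma 5.1 give $\tau_k=1$ for large $k$ under (A1)–(A6), without the hypothesis $\mu_k=o(\|Td^k\|)$. This is the conclusion of [9, Theorem 5.5].

**REMARK 5.4.** Under (A1)–(A5), Lemma 4.4 and the first paragraph of its proof show that (D) is equivalent to $J_k=I^*$ at all late iterates near $s^*$. In particular, (D) holds for Algorithm A if $\varepsilon_{-1}<-g_j(s^*)$ for every $j\notin I^*$. For such $\varepsilon_{-1}$, Theorem 5.2 needs no safeguard and no further hypothesis.

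## 6. A Counterexample

**PROPOSITION 6.1.** *There is a run of Algorithm A that satisfies (A1)–(A6), $\mu_k=o(\|Td^k\|)$ and all parameter restrictions of [9], but does not converge. It has a nonstationary accumulation point and infinitely many steps with $\tau_k<1$.*

*Proof.* Take $n=m=p=1$ and the problem

$$
\min x^2\quad\text{s.t.}\quad x\le1,\qquad w=1,\qquad0\le w\perp y\ge0 .
$$

Use the values $\nu=0$, $\varepsilon_{-1}=1$, $\beta=\frac12$, $\sigma=\frac1{10}$ and $\alpha_{-1}=\delta=10$ from the experiments in [9]. Let $s^0=(0,0)$ and $B_k=\operatorname{diag}(2,1,0)$, so that $H_k=\operatorname{diag}(2,1)$. Let $\mu_{k+1}=\frac12\mu_k^{3/2}$, with $\mu_0<\hat\varepsilon$ sufficiently small.

The linear systems separate into an $x$-part and a $y$-part. Put $\rho_k=|y^k|+\mu_k$, and suppose for now that $\rho_k$ is small. We have

$$
\Phi=y+1-\sqrt{y^2+1+2\mu}=y-\mu+O(y^2+\mu^2).
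$$

So the $y$-components of $d_0,d,\hat d$ all equal $\mu_k-y^k+O(\rho_k^2)$, and $v_0,v$ are $O(\rho_k)$.

*Suppose that $x^k=0$.* Step 1 gives $\varepsilon_k=1$ and $J=\{1\}$. Then $\lambda_0=-2$ and $\lambda=14$, and the $x$-components of $d_0,d,\hat d$ are $1,-7,9$. Hence $\hat d$ is reset to $d$, $\alpha_k=30$, and $\psi_k=1+O(\rho_k)$. The test (3.4) becomes

$$
49\tau^2\le\tau/10+O(\rho_k).
$$

For small $\rho_k$ it fails at $\tau=1,\frac12,\dots,2^{-8}$ and holds at $\tau=2^{-9}$. Thus $x^{k+1}=-7/512$.

*Suppose that $x^k=-7/512$.* Now $\varepsilon_k=1$, $J=\emptyset$ and $\alpha_k=30$. All three directions have $x$-component $-x^k$. Both $\psi_k$ and the change of $\theta$ at $\tau=1$ equal $-(x^k)^2+O(\rho_k)$. So $\tau_k=1$ and $x^{k+1}=0$.

In both cases $\tau_k\ge2^{-9}$ and $y^{k+1}=(1-\tau_k)y^k+\tau_k\mu_k+O(\rho_k^2)$. For small $\rho_k$ this gives

$$
|y^{k+1}|\le(1-2^{-10})|y^k|+2\mu_k .
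$$

By induction $|y^k|\le2^{11}\mu_0$, so $\rho_k$ does remain small. The same inequality gives $y^k\to0$. The accumulation points are therefore $(0,0)$ and $(-7/512,0)$, and the second is not stationary.

Assumptions (A1)–(A4) are immediate. Assumption (A5) holds at $s^*=(0,0)$, where $I^*=\emptyset$ and $\Omega$ is the $x$-axis. Finally, $\|Td^k\|\ge7/512$, while the $y$- and $w$-components of $Td^k$ tend to $0$. The matrix $\mathcal H_k-B_k$ is bounded and its $x$-column is zero. This gives (A6) and $\mu_k=o(\|Td^k\|)$. □

Thus Theorems 4.8, 4.11, 5.5 and 5.7 of [9] fail as printed, and (D) cannot be omitted from Theorem 5.2 for Algorithm A.

## 7. Concluding Remarks

The defect in Algorithm A is that an inactive constraint can stay in the working set and spoil descent, even at the solution. Once this is excluded, by (D) or by Step 4′, the three estimates (5.3) account for the whole superlinear convergence theorem.

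The safeguard needs at most $p$ additional passes through Steps 3 and 4 per iteration. It needs none on runs that satisfy the descent inequality asserted in [9].
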